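# How Far Inner Sampling Can Be Improved: A Square-Root Threshold for Lower Bounds in Stochastic Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled lower bounds are investigated for stochastic optimization problems with $K$ decisions whose costs lie in $[0,1]$ and may be arbitrarily dependent. Every function of $n$ independent scenarios is admitted, whatever its variance, provided that its expectation never exceeds the optimal value. For $K\le e^n$, the least worst-case gap of such a bound is shown to be $\min\{\sqrt{\ln K/n},\,K^{1/4}/n\}$, up to powers of $\ln n$. For $n^{2+\delta}\le K\le e^n$, the inner sampling bound of Gutjahr, Hellmayr and Pflug is optimal up to a factor depending only on $\delta>0$. If $K$ is superpolynomial and subexponential in $n$, even its leading constant is optimal. For $n\ge K^{1/2+\delta}$, its worst-case gap can be reduced by a power of $n$, although the estimator we construct is not claimed to be practical. Both regimes occur in a family of single-machine tardiness problems with dependent processing times.

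**Keywords.** Stochastic branch-and-bound, sample average approximation, bias, polynomial approximation, stochastic scheduling.

## 1 Introduction

In a *discrete stochastic optimization problem*, one has to determine

$$F^*=\min_{1\le x\le K}\mathbf E\,f(x,\omega), \tag{1}$$

where $f(x,\omega)$ is the cost of decision $x$ in the random scenario $\omega$, and the distribution of $\omega$ is accessible only by sampling. An example is the stochastic single-machine total tardiness problem (SSMTTP), in which the decisions are job sequences.

The stochastic branch-and-bound method [16, 17] needs lower bounds for subproblems of the form (1). In their work on the SSMTTP, Gutjahr, Hellmayr and Pflug [8] obtain such bounds by *inner sampling*:

$$G_n=\mathbf E\Big(\min_x\frac1n\sum_{i=1}^n f(x,\omega_i)\Big), \tag{2}$$

with independent scenarios $\omega_1,\dots,\omega_n$. The expectation is estimated by an outer sample of independent replications. Theorem 4.1 of [8] shows that $G_n$ is nondecreasing with limit $F^*$ (see also [14, 17]), and that nothing is gained by giving the scenarios unequal weights.

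The last statement compares (2) with only a small class of competitors. Outer sampling converges to the expectation of any bounded function of $n$ scenarios. Hence any such function could replace the minimum in (2), as long as its expectation is a lower bound. We ask how much of the gap $F^*-G_n$ can be removed in this way.

For costs in $[0,1]$, the gap of $G_n$ is at most $\sqrt{\ln K/(2n)}$. We show that, in the worst case over all joint distributions of the costs, the answer changes near $n=\sqrt K$. For $\ln K\le n\le K^{1/2-\delta}$, no competitor gains more than a factor depending on $\delta$. For $n\ge\sqrt K$, the best gap is $K^{1/4}/n$, up to powers of $\ln n$.

Several ways of reducing the gap have been proposed, among them jackknife estimators (Partani [18]), smoothing (Dentcheva and Lin [5]) and dependent sampling (Freimer, Linderoth and Thomas [7]). Lam and Qian [12] combine (2) with resampling to obtain confidence bounds. It is known that the extreme of several means has, in general, no unbiased estimator [2, 9]. Yang and Yuan [20] study the optimality of sample averages with respect to decision regret, which is a different criterion. Closest to our question is the work of Jiao, Han and Weissman [11], who compare bias corrections with best polynomial approximation for one binomial parameter. We know of no published result on the best possible dependence of the gap on $K$.

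Our proofs borrow from two areas. Priors with matching moments are a standard tool in the estimation of nonsmooth functionals [4, 13]. The use of Markov's inequality to detect the threshold $\sqrt K$ comes from Nisan and Szegedy's analysis of the OR function [15]. In our construction, an approximating polynomial for OR is expanded and each term is approximated very accurately. This scheme is due to Sherstov [19] and to Bun, Kothari and Thaler [3], who obtain a similar fourth root for Boolean circuits.

Section 2 states the result. Sections 3 and 4 show which gaps are unavoidable, and section 5 constructs the improved bound. Section 6 transfers the result to tardiness scheduling.

## 2 Lower Bound Estimators

A scenario enters (1) through its cost vector $Y=(Y(1),\dots,Y(K))$, where $Y(x)=f(x,\omega)$. We assume $Y\in[0,1]^K$, denote its distribution by $D$, and write $F^*(D)=\min_x\mathbf E_D Y(x)$. The vectors $Y_1,Y_2,\dots$ are independent copies of $Y$. Throughout, $n\ge2$ and $K\ge2$.

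**Definition 2.1.** A *lower bound estimator* is a bounded measurable function $\xi=\xi(Y_1,\dots,Y_n)$ with $\mathbf E_D\xi\le F^*(D)$ for every distribution $D$ on $[0,1]^K$. Its *gap* is $\sup_D\,(F^*(D)-\mathbf E_D\xi)$. The infimum of the gaps of all lower bound estimators is denoted by $\Gamma(n,K)$.

Internal randomization, as in the bootstrap, can be averaged out and is therefore covered. Access to $\omega$ and $f$ would not help in the worst case, since one may have $\omega=Y$. If errors of both signs are allowed, a constant shift shows that the least worst-case absolute bias is $\Gamma(n,K)/2$. Methods that change the way scenarios are drawn are not covered.

We recall a standard maximal inequality: if $\mathbf E e^{\lambda Z_x}\le e^{v\lambda^2/2}$ for all $\lambda>0$ and $x=1,\dots,K$, then

$$\mathbf E\max_x Z_x\le\sqrt{2v\ln K}. \tag{3}$$

By Hoeffding's lemma, the deviations of the sample means satisfy this hypothesis with $v=1/(4n)$. Therefore

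$$\Gamma(n,K)\le\sup_D\,(F^*-G_n)\le\sqrt{\frac{\ln K}{2n}}. \tag{4}$$

**Theorem 2.1.**

(i) If $n\to\infty$, $\ln K/\ln n\to\infty$ and $\ln K/n\to0$, then
$$\Gamma(n,K)=(1+o(1))\sqrt{\frac{\ln K}{2n}}.$$

(ii) For each $\delta>0$ there is a $c_\delta>0$ such that, for $n^{2+\delta}\le K\le e^n$,
$$c_\delta\sqrt{\frac{\ln K}{n}}\le\Gamma(n,K)\le\sqrt{\frac{\ln K}{2n}}.$$

(iii) There are absolute constants $c,C>0$ such that, for $K\le n^2$,
$$c\,\frac{K^{1/4}}{n\ln^2K}\le\Gamma(n,K)\le C\,\frac{K^{1/4}\ln^2 n}{n}.$$

**Corollary 2.1 ("Square-root threshold").** For $K\le e^n$, the quantity $\Gamma(n,K)$ agrees with $\min\{\sqrt{\ln K/n},\,K^{1/4}/n\}$ up to a factor $O(\ln^{5/2}n)$. For fixed $\delta>0$ and large $n\ge K^{1/2+\delta}$, the gap of inner sampling exceeds $\Gamma(n,K)$ by a factor that is at least a positive power of $n$.

**Proof.** For $K\le n^2$ and for $K\ge n^3$, the first assertion follows from (iii) and (ii), respectively. Duplicating a decision shows that $\Gamma$ is nondecreasing in $K$. So for $n^2\le K\le n^3$, we may use (4) together with (iii) at $K=n^2$.

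If $Y(1)$ is a fair coin and all other costs equal $1/2$, then $F^*-G_n$ has order $n^{-1/2}$. Comparison with (iii) gives the second assertion. □

The proof of the theorem uses two classical facts.

- *Markov's inequality* (see [6]): if a real polynomial of degree at most $d$ maps $[0,1]$ into an interval of length $\ell$, then its derivative is at most $d^2\ell$ in absolute value on $[0,1]$.
- *Bernstein's theorem* [1]: for $d\ge1$, every polynomial of degree at most $d$ differs from $|t|$ by at least $c_0/d$ somewhere in $[-1,1]$, where $c_0>0$ is absolute.

By $T_d$ we denote the Chebyshev polynomial with $T_d(\cos t)=\cos dt$. The total variation norm of a finitely supported signed measure is $\|\nu\|=\sum_z|\nu(\{z\})|$.

## 3 Optimality of Inner Sampling

Our hard instances are simple. For $\theta\in[-1,1]^K$, let $D_\theta$ be the distribution under which the $Y(x)$ are independent Bernoulli variables with means $(1-\theta_x)/2$. Then

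$$1-2F^*(D_\theta)=\max_x\theta_x.$$

Define $\Gamma_0(n,K)$ like $\Gamma(n,K)$, with two changes. Only the distributions $D_\theta$ are considered, both in the lower bound requirement and in the gap. Moreover, only estimators with $|\xi|\le e^{2n}$ are admitted.

The first lemma shows that the second restriction comes for free once dependent costs have to be handled.

**Lemma 3.1.** A lower bound estimator with gap at most $1$ that is symmetric in $Y_1,\dots,Y_n$ satisfies $|\xi|\le e^{2n}$. Consequently, $\Gamma(n,K)\ge\Gamma_0(n,K)$.

**Proof.** We have $|\mathbf E_D\xi|\le1$ for every $D$. Fix $y_1,\dots,y_n$. For nonempty $S\subseteq\{1,\dots,n\}$, let $D_S$ be the empirical distribution of $(y_i)_{i\in S}$. Then $|S|^n\mathbf E_{D_S}\xi$ is the sum of $\xi(y_{i_1},\dots,y_{i_n})$ over $(i_1,\dots,i_n)\in S^n$. Inclusion and exclusion retains only the permutations, which gives the polarization formula

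$$n!\,\xi(y_1,\dots,y_n)=\sum_{S\ne\emptyset}(-1)^{n-|S|}|S|^n\,\mathbf E_{D_S}\xi.$$

Hence $|\xi|\le2^nn^n/n!\le(2e)^n\le e^{2n}$. The second assertion follows because $\xi=0$ has gap $1$, and symmetrization changes no expectation. □

Next, we choose $\theta$ at random. Take $b$ disjoint blocks of $B$ decisions each, and set $\theta_x=0$ outside the blocks. Let $\pi_0,\pi_1$ be finitely supported distributions on $[-1,1]^B$. Let $Q_0,Q_1$ be the distributions of the $n\times B$ observed costs of a block whose parameters have been drawn from $\pi_0,\pi_1$, respectively. Finally, put

$$M(p)=\mathbf E\max_x\theta_x\qquad(0\le p\le1),$$

where the parameters of the blocks are drawn independently from $(1-p)\pi_0+p\pi_1$.

**Lemma 3.2.** Suppose that $b\,\|Q_1-Q_0\|\le e^{-j}$ for some $j\ge1$, and that $0\le M\le\overline M$ on $[0,1]$. Let $d=\lceil3n/j\rceil$. Then, for every $p\in[0,1]$,

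$$M(p)-M(0)\le pd^2\,\overline M+(1+pd^2)\big(2\Gamma_0(n,K)+4e^{-n}\big). \tag{5}$$

**Proof.** Let $\xi$ be admitted in the definition of $\Gamma_0$, with gap $\gamma$. Let $g(p)$ be the expectation of $1-2\xi$ with respect to both $\theta$ and the sample. Then $M\le g\le M+2\gamma$.

The observations in the blocks have the joint distribution $(Q_0+p(Q_1-Q_0))^{\otimes b}$. The other observations are independent of them, with a distribution that does not involve $p$. So $g$ is a polynomial, and for $l\ge1$ its coefficient of $p^l$ has absolute value at most

$$2e^{2n}\binom bl\|Q_1-Q_0\|^l\le2e^{2n-jl}.$$

Deleting the terms of degree greater than $d$ leaves a polynomial $q$ with $|q-g|\le2e^{2n-jd}\le2e^{-n}$ on $[0,1]$.

Put $\kappa=2\gamma+4e^{-n}$. Then $q(p)-q(0)\ge M(p)-M(0)-\kappa$, and $q$ maps $[0,1]$ into an interval of length $\overline M+\kappa$. By Markov's inequality, $q(p)-q(0)\le pd^2(\overline M+\kappa)$. Taking the infimum over $\xi$ proves (5). □

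**Proof of Theorem 2.1 (i).** By (4) and Lemma 3.1, it suffices to bound $\Gamma_0$ from below. Fix $\delta\in(0,1)$ and set

$$b=n^4,\qquad B=\lfloor K/n^4\rfloor=K^{1-o(1)},\qquad\varepsilon=\sqrt{2(1-\delta)\ln K/n}.$$

Note that $\varepsilon\to0$. Under $\pi_0$, all parameters of a block are zero. Under $\pi_1$, one uniformly chosen parameter is $\varepsilon$ and the others are zero. Thus $M(p)=\varepsilon(1-(1-p)^b)$.

We estimate $\|Q_1-Q_0\|$ by the usual truncated second moment argument (cf. [10]). The density of $Q_1$ with respect to $Q_0$ is $B^{-1}\sum_x\Lambda_x$, where

$$\Lambda_x=\prod_{i=1}^n(1+\varepsilon\sigma_{ix}),\qquad\sigma_{ix}=1-2Y_i(x).$$

If $\theta_x=\varepsilon$, then Hoeffding's inequality gives $\sum_i\sigma_{ix}\le n\varepsilon+\sqrt{10n\ln n}$ with probability at least $1-n^{-5}$. Since $\ln(1+t)\le t-t^2/2+t^3/3$, this event implies $\Lambda_x\le\lambda$, where

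$$\ln\lambda=\frac{n\varepsilon^2}2+\varepsilon\sqrt{10n\ln n}+\frac{n\varepsilon^3}3=(1-\delta+o(1))\ln K.$$

Under $Q_0$, the $\Lambda_x$ are independent with mean $1$. The part $\Lambda_x\mathbf 1\{\Lambda_x>\lambda\}$ has mean at most $n^{-5}$, by the preceding estimate. The part $\Lambda_x\mathbf 1\{\Lambda_x\le\lambda\}$ has variance at most $\lambda$. Hence, for large $n$,

$$\|Q_1-Q_0\|\le2n^{-5}+\sqrt{\lambda/B}=2n^{-5}+K^{-\delta/2+o(1)}\le3n^{-5}.$$

Lemma 3.2 therefore applies with $j=1$, $d=3n$ and $\overline M=\varepsilon$. For $p=n^{-3}$, it yields

$$\varepsilon(1-e^{-n})\le\frac{9\varepsilon}n+\Big(1+\frac9n\Big)(2\Gamma_0+4e^{-n}).$$

As $e^{-n}=o(\varepsilon)$, we obtain $\Gamma_0\ge(1-o(1))\,\varepsilon/2$. Now let $\delta\to0$. □

## 4 Smaller Decision Sets

To reach $K=n^2$ and go below it, we use blocks consisting of a single decision. The two priors will agree in many moments. At the same time, one of them must almost never produce a positive parameter, while the other does so fairly often.

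**Lemma 4.1.** Let $s\ge2$ and $J\ge1$ be integers, let $0<a\le1$, and put $A=e^{2s\sqrt a}$. There are finitely supported distributions $\rho_0,\rho_1$ on $[-8J,8J]$ such that

(a) their moments agree up to order $s+2J$;

(b) $\rho_0((0,1])=0$ and $\rho_1((0,1])=\rho_1(\{a\})\ge1/(3A)$;

(c) $\int_{|z|>1}|z|\,\rho_i(dz)\le8^{1-s}$ for $i=0,1$.

**Proof.** Let $\ell_0,\dots,\ell_s$ be the Lagrange polynomials for the nodes $z_i=(\cos(i\pi/s)-1)/2\in[-1,0]$. With $\delta_z$ denoting a unit mass, the signed measure

$$\nu_0=\delta_a-\sum_{i=0}^s\ell_i(a)\,\delta_{z_i}$$

annihilates all polynomials of degree at most $s$. The sign of $\ell_i(a)$ is $(-1)^i=T_s(1+2z_i)$. Therefore

$$V:=\|\nu_0\|=1+T_s(1+2a)=1+\cosh(2s\operatorname{arsinh}\sqrt a)\le2A.$$

We now gain $2J$ further moments by adding very small masses outside $[-1,1]$. Let

$$W(z)=\prod_{l=1}^J\Big(1-\frac{z^2}{(8l)^2}\Big).$$

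On $[-1,1]$ we have $1/2\le W\le1$. At a zero $w=\pm8l$, multiplying out the remaining factors gives

$$|W'(w)|=\frac1{|w|}\,\frac{(J-l)!\,(J+l)!}{(J!)^2}\ge\frac1{|w|}.$$

With sums running over the zeros of $W$, define

$$\nu=\frac{\nu_0}{W}+\sum_w\beta_w\delta_w,\qquad\beta_w=\frac1{W'(w)}\int\frac{\nu_0(dz)}{w-z}.$$

For a polynomial $q$ of degree at most $s+2J$, there is a partial fraction expansion

$$\frac{q(z)}{W(z)}=r(z)+\sum_w\frac{q(w)}{W'(w)(z-w)},\qquad\deg r\le s.$$

Integration against $\nu_0$ shows that $\int q\,d\nu=0$.

In the series $1/(w-z)=\sum_{l\ge0}z^lw^{-l-1}$, the terms with $l\le s$ are annihilated by $\nu_0$. Hence $|\beta_w|\le V|w|^{-s}/(|w|-1)$, and

$$\sum_w|w|\,|\beta_w|\le\frac{16}7\,V\sum_{l\ge1}(8l)^{-s}\le4V8^{-s}. \tag{6}$$

In particular, $V\le\|\nu\|\le3V$.

Since $\nu$ has total mass zero, $\rho_1=2\nu^+/\|\nu\|$ and $\rho_0=2\nu^-/\|\nu\|$ are probability distributions satisfying (a). The only atom of $\nu$ in $(0,1]$ is $a$, with mass $1/W(a)\ge1$. This gives (b), and (6) gives (c). □

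**Lemma 4.2.** Let $K\ge400$, $s=\lceil2\ln K\rceil$ and $s^{-2}\le a\le1$. Let $J\ge1$ be an integer, and put $j=s+2J$ and $d=\lceil3n/j\rceil$. If

$$j\le50n\qquad\text{and}\qquad12\,e^{2s\sqrt a}\,d^2\le K-1, \tag{7}$$

then

$$\Gamma_0(n,K)\ge\frac a{600J}\sqrt{\frac jn}-2e^{-n}.$$

**Proof.** Put $\Delta=e^{-2}\sqrt{j/n}\le1$ and $h=\Delta/(8J)$. Take $B=1$ and $b=K-1$, so that one parameter is always zero. Let $\pi_i$ be the image of $\rho_i$ under $z\mapsto hz$. It is supported in $[-\Delta,\Delta]$.

For a decision with parameter $\theta$, the signs $\sigma_i=1-2Y_i(x)$ have the density

$$\prod_{i=1}^n(1+\theta\sigma_i)=\sum_{S}\theta^{|S|}\prod_{i\in S}\sigma_i$$

with respect to the uniform distribution. The products on the right are orthonormal. By the Cauchy–Schwarz inequality and Lemma 4.1 (a),

$$\|Q_1-Q_0\|^2\le4\sum_{l>j}\binom nl\Delta^{2l}\le4\sum_{l>j}\Big(\frac{en\Delta^2}l\Big)^l\le4\sum_{l>j}e^{-3l}\le e^{-3j}.$$

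Since $b\le e^{s/2}\le e^{j/2}$, we have $b\,\|Q_1-Q_0\|\le e^{-j}$.

By Lemma 4.1 (c), parameters outside $[-h,h]$ contribute to $M(p)$ at most

$$hb\,8^{1-s}\le8h(\sqrt e/8)^s\le\frac h{10s^2}\le\frac{ah}{10},$$

where $s\ge12$ was used. Together with (b), this gives $0\le M\le1.1\,ah$ and $M(0)\le0.1\,ah$.

Choose $p=3A/b$, so that $pd^2\le1/4$ by (7). Each of the $b$ parameters now equals $ah$ with probability at least $1/b$. Thus $M(p)\ge(1-1/e)\,ah\ge0.63\,ah$, and (5) yields

$$0.53\,ah\le0.275\,ah+1.25\,(2\Gamma_0+4e^{-n}).$$

Hence $\Gamma_0\ge ah/10-2e^{-n}$. The assertion follows from $80e^2<600$. □

**Proof of the left-hand inequalities in Theorem 2.1 (ii) and (iii).** We prove them for $\Gamma_0$. For $\theta=(t,-t,0,\dots,0)$, the expectation of $1-2\xi$ is a polynomial in $t$ of degree at most $2n$, whereas $\max_x\theta_x=|t|$. Bernstein's theorem gives $\Gamma_0(n,K)\ge c_0/(4n)$. This settles (ii) for bounded $n$, and (iii) for bounded $n$ or $K<400$. We may therefore assume that $K\ge400$ and that $n$ is large, depending on $\delta$ in (ii).

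(ii) Put $\delta'=\delta/(2+\delta)$, so that $n^2\le K^{1-\delta'}$. Choose $J=1$ and $a=(\delta'/12)^2$. For large $n$ we have $a\ge s^{-2}$, $s\le3\ln K$, $j\le2n+3$ and $d\le n$. Furthermore,

$$12e^{2s\sqrt a}d^2\le12K^{1-\delta'/2}\le K-1.$$

Lemma 4.2 gives $\Gamma_0\ge(a/600)\sqrt{2\ln K/n}-2e^{-n}$.

(iii) Choose $a=s^{-2}$ and $J=\lceil30n/\sqrt K\rceil\le31n/\sqrt K$. Then $j\le50n$ and $d\le\sqrt K/20+1\le\sqrt K/10$. So $12e^2d^2\le0.89K$, and (7) holds. Since

$$\frac1J\sqrt{\frac jn}\ge\sqrt{\frac2{nJ}}\ge\frac{K^{1/4}}{4n},$$

Lemma 4.2 gives $\Gamma_0\ge K^{1/4}/(2400\,s^2n)-2e^{-n}$, where $s\le3\ln K$.

In both cases, $2e^{-n}$ is at most half of the main term for large $n$. □

## 5 Beyond Inner Sampling

It remains to prove the right-hand inequality in (iii). We shall use $n$ scenarios to imitate, in expectation, inner sampling with about $n^2/\sqrt K$ scenarios, up to logarithms.

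It suffices to treat costs in $\{0,1\}$. Indeed, each observed cost can be replaced by a conditionally independent Bernoulli variable with that mean. This preserves $F^*$, and the estimator can afterwards be averaged over the rounding.

So let $D$ range over the distributions on $\{0,1\}^K$. A *polynomial in $D$* is a polynomial, with complex coefficients, in the probabilities $D(y)$. For $l\le n$, the monomial $D(y_1)\cdots D(y_l)$ is the expectation of $\mathbf 1\{Y_1=y_1,\dots,Y_l=y_l\}$. Suppose that a polynomial $q$ of degree at most $n$ satisfies $|q-F^*|\le\varepsilon$ for all $D$. Then $\operatorname{Re}q-\varepsilon$ is the expectation of a lower bound estimator, and

$$\Gamma(n,K)\le2\varepsilon. \tag{8}$$

For $0<u\le1$ and a function $g$ of $D$, define

$$\|g\|_u=\inf\sum_{l\ge0}e^{lu}\sup_D|q_l(D)|,$$

where the infimum is over all representations $g=\sum_lq_l$ by polynomials with $\deg q_l\le l$. Adding and multiplying representations shows that $\|\cdot\|_u$ is subadditive and submultiplicative. Truncation shows that if $\|g\|_u<V$, then $g$ is uniformly within $e^{-nu}V$ of a polynomial of degree at most $n$.

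The next lemma concerns characteristic functions of Poisson samples. Its essential feature is that the exponent contains $mu^2$ rather than $mu$.

**Lemma 5.1.** Let $m\ge1$ be an integer and $R=2+2\lceil\log_4(2m+1)\rceil$. For any real function $\varphi$ on $\{0,1\}^K$, the function

$$\Psi(D)=\exp\big(m\,\mathbf E_D(e^{\mathrm i\varphi(Y)}-1)\big)$$

satisfies $\|\Psi\|_u\le e\,(3/u)^R\,e^{30Rmu^2}$ for $0<u\le1$.

**Proof.** We first factorize $\Psi$. The numbers $\zeta(y)=1+m(1-e^{\mathrm i\varphi(y)})$ satisfy

$$1\le\operatorname{Re}\zeta\le2m+1,\qquad(\operatorname{Im}\zeta)^2\le2m\operatorname{Re}\zeta.$$

Consider the $R$ points

$$v=4^l\pm3\mathrm i\,2^l\sqrt m,\qquad0\le l\le\lceil\log_4(2m+1)\rceil.$$

If $4^l\le\operatorname{Re}\zeta\le4^{l+1}$, then $|\operatorname{Im}\zeta|\le3\cdot2^l\sqrt m$. Hence each $\zeta(y)$ is a convex combination $\sum_vw_v(y)\,v$ of these points. Consequently,

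$$\Psi(D)=e\prod_v\exp(-v\,z_v(D)),$$

where $z_v(D)=\mathbf E_Dw_v(Y)$ is linear in $D$ and lies in $[0,1]$. Each of the points satisfies $|v|^2/\operatorname{Re}v=4^l+9m\le21m$.

To estimate one factor, consider the entire, even, $2\pi$-periodic function $\Phi(t)=\exp(-v\cos^2(t/2))$. For $|\operatorname{Im}t|\le2u$, write $\cos(t/2)=\alpha+\mathrm i\beta$, so that $|\beta|\le\sinh u\le1.18\,u$. Minimization over $\alpha$ gives

$$\operatorname{Re}\big(v(\alpha+\mathrm i\beta)^2\big)=(\alpha^2-\beta^2)\operatorname{Re}v-2\alpha\beta\operatorname{Im}v\ge-\beta^2\frac{|v|^2}{\operatorname{Re}v}\ge-30mu^2.$$

By shifting the contour of integration, the Fourier coefficients of $\Phi$ satisfy $|c_l|\le e^{30mu^2-2|l|u}$. Substituting $z=\cos^2(t/2)$ in the Fourier series yields

$$e^{-vz}=c_0+2\sum_{l\ge1}c_l\,T_l(2z-1)\qquad(0\le z\le1).$$

Therefore

$$\|e^{-vz_v}\|_u\le e^{30mu^2}\Big(1+2\sum_{l\ge1}e^{-lu}\Big)\le\frac3u\,e^{30mu^2}.$$

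Multiplying the $R$ estimates completes the proof. □

**Lemma 5.2.** Let $m$ and $R$ be as in Lemma 5.1, and let $d=\lceil\sqrt K\ln n\rceil$. There is a function $H$ of $D$ such that

$$|H-F^*|\le\sqrt{2\ln K/m}+3e^{-m}+6n^{-2}, \tag{9}$$

$$\|H\|_u\le3e\,(1+3mK)^d\,(3/u)^R\,e^{30Rmu^2}\qquad(0<u\le1). \tag{10}$$

**Proof.** Let $N$ be a Poisson variable with mean $m$, independent of the scenarios, and put $S_x=\sum_{i\le N}Y_i(x)$. These variables serve only to define $H$ and are never sampled.

The variable $S_x$ is Poisson with mean at most $m$. Hence $\mathbf E e^{\lambda(\mathbf ES_x-S_x)}\le e^{m\lambda^2/2}$ for $\lambda>0$, and (3) gives

$$0\le F^*-\frac1m\,\mathbf E\min_xS_x\le\sqrt{2\ln K/m}. \tag{11}$$

Let $S'_x\in\{0,\dots,3m-1\}$ be the residue of $S_x$ modulo $3m$. Since $S_x\le N$,

$$0\le\mathbf E\big(\min_xS_x-\min_xS'_x\big)\le\mathbf E\big(N\,\mathbf 1\{N\ge3m\}\big)\le3m\,e^{-3m}\,\mathbf Ee^N\le3m\,e^{-m}. \tag{12}$$

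For $r=1,\dots,3m$, let $U_r$ be the number of decisions with $S'_x<r$. Then $\min_xS'_x$ is the number of indices $r$ with $U_r=0$. The polynomial

$$q(t)=T_d\Big(\frac{K+1-2t}{K-1}\Big)\Big/\,T_d\Big(\frac{K+1}{K-1}\Big)$$

satisfies $q(0)=1$ and

$$|q(t)|\le2\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^d\le2e^{-2d/\sqrt K}\le2n^{-2}\qquad(1\le t\le K).$$

Set

$$H(D)=\frac1m\sum_{r=1}^{3m}\mathbf E_D\,q(U_r).$$

Then $H$ is within $6n^{-2}$ of $m^{-1}\mathbf E\min_xS'_x$, so (9) follows from (11) and (12).

For (10), we expand in the characters $\exp(\mathrm i\sum_x\tau_xS_x)$, $\tau\in\mathbb R^K$. The indicator of $S'_x<r$ is a function of $S_x$ with period $3m$. It is therefore a combination of $3m$ characters with coefficients of modulus at most $1$. Thus $U_r$ has an expansion whose absolute coefficient sum is at most $3mK$.

All zeros $t_l$ of $q$ lie in $[1,K]$, and $q(t)=\prod_{l=1}^d(1-t/t_l)$. So $q(U_r)$ has an expansion with absolute coefficient sum at most $(1+3mK)^d$. Finally, the expectation of a character is the function $\Psi$ of Lemma 5.1 with $\varphi(y)=\sum_x\tau_xy(x)$. This proves (10). □

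**Proof of the right-hand inequality in Theorem 2.1 (iii).** Let

$$m=\Big\lfloor\frac{c_1n^2}{\sqrt K\,\ln^3n}\Big\rfloor,$$

where the absolute constant $0<c_1\le1/4$ is fixed below. Note that $m\le n^2$ and $\ln K\le2\ln n$.

If $m<n$, then $1/n<\sqrt K\ln^3n/(c_1n^2)$, and the assertion already follows from (4).

Otherwise, take $u=n/(60Rm)\le1$. By (10),

$$\ln\big(e^{-nu}\|H\|_u\big)\le\ln(3e)+d\ln(1+3mK)+R\ln\frac{180Rm}n-\frac{n^2}{120Rm}.$$

Since $m,K\le n^2$, we have $R=O(\ln n)$. The first three terms therefore total at most $C_1\sqrt K\ln^2n$, and the subtracted term is at least $\sqrt K\ln^2n/(C_2c_1)$. Here $C_1$ and $C_2$ are absolute and do not depend on $c_1$. Choose $c_1$ so small that the right-hand side is less than $-2\ln n$ for all $n,K\ge2$.

Then $H$ is within $n^{-2}$ of a polynomial of degree at most $n$. By (8), (9) and $m\ge n$,

$$\Gamma(n,K)\le2\Big(\sqrt{2\ln K/m}+3e^{-n}+7n^{-2}\Big)\le C\,\frac{K^{1/4}\ln^2n}{n}.$$

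This completes the proof of Theorem 2.1. □

## 6 Application to Tardiness Scheduling

We now show that arbitrary cost vectors occur in the weighted SSMTTP. Let $k=K+1$ and $L=4k$. For $Y\in[0,1]^K$, consider the following $k$ jobs on one machine.

| Job | Processing time | Due date | Weight |
|---|---|---|---|
| $x=1,\dots,K$ | $L-Y(x)$ | $KL$ | $1/4$ |
| $k$ | $2L$ | $(K+1)L-K$ | $1$ |

A sequence is fixed in advance, and its expected total weighted tardiness is to be minimized. Write

$$\Sigma=\sum_xY(x),\qquad\chi(Y)=K+\frac L2-\frac54\Sigma,\qquad\overline\chi=\frac1n\sum_{i=1}^n\chi(Y_i).$$

**Theorem 6.1.** Consider lower bound estimators for this family that use $n$ independent samples of the vector of processing times.

(i) If all joint distributions of $Y$ are allowed, the least worst-case gap is exactly $\Gamma(n,k-1)$.

(ii) If only independent processing times are allowed, as in [8], and the estimators are required to satisfy $|\xi-\overline\chi|\le e^{2n}$, the least worst-case gap lies between $\Gamma_0(n,k-1)$ and $\Gamma(n,k-1)$.

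In both cases, all estimates of Theorem 2.1 hold for this gap, with $K=k-1$.

**Proof.** A job preceding job $k$ finishes by time $KL$ and is not tardy. The last job finishes at time $(K+2)L-\Sigma$. There are three cases.

(a) Exactly one job $x$ follows job $k$. The cost is
$$(K-\Sigma+Y(x))+\tfrac14(2L-\Sigma)=\chi(Y)+Y(x).$$

(b) Job $k$ is last. The cost is $L+K-\Sigma\ge\chi(Y)+1$.

(c) At least two jobs follow job $k$. The last two alone cost at least
$$\tfrac14(2L-\Sigma)+\tfrac14(L-\Sigma)\ge\chi(Y)+1.$$

Thus the optimal value is $\mathbf E_D\chi(Y)+F^*(D)$ for every $D$, including empirical distributions. Subtracting $\overline\chi$ is therefore a gap-preserving bijection onto the estimators of Definition 2.1, and it maps inner sampling to inner sampling. This proves (i).

In (ii), the lower estimate follows by restriction to the distributions $D_\theta$. The upper estimate follows from Lemma 3.1. The final assertion holds because sections 3 and 4 bound $\Gamma_0$ itself from below. □

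## 7 Conclusion

We have compared inner sampling with all lower bound estimators based on the same number of independent scenarios, for costs in $[0,1]$ with arbitrary dependence. For $\ln K\le n\le K^{1/2-\delta}$, no jackknife, bootstrap or other correction improves the order of its worst-case gap, even at unlimited variance. This is the typical range for a combinatorial subproblem, where $K$ is exponentially large and $n$ is moderate. Beyond $n=\sqrt K$, the best gap is $K^{1/4}/n$ up to logarithmic factors.

These are worst-case statements, and better bounds may exist for particular cost structures. The estimator of section 5 shows what is attainable in expectation, but we give no useful bound on its variance or computing time. The logarithmic factors in Theorem 2.1 (iii) remain to be determined. Finally, the scheduling family of section 6 has only $k-1$ competing cost functions, so its threshold lies near $\sqrt k$. We do not know whether other tardiness problems with $k$ jobs have a threshold exponential in $k$.
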